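# How Many Runs Does EvTL Model Checking Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical model checker of Castiglioni, Loreti and Tini for the Evolution Temporal Logic (EvTL) estimates the distribution of a system at each time step from independent runs. We ask whether the number of runs must grow with the time horizon $k$. We consider time-homogeneous systems driven by a possibly hidden Markov chain with $n\ge3$ states, and a fixed, time-independent penalty function. For error $\varepsilon\le1/24$ and failure probability $\delta\le1/4$, we prove that the optimal worst-case number of runs is
$$\Theta\!\left(\frac{\min\{\log k,\sqrt{n\log n}\}+\log(1/\delta)}{\varepsilon^2}\right).$$
The upper bound covers all formulae at once and needs no mixing assumption. The lower bound holds for a single formula and fully observed chains. The term $\sqrt{n\log n}$ comes from Landau's function, through a periodicity theorem that is uniform over all stochastic matrices. Our optimal estimator is not shown to be efficient, but a polynomial-time one needs only $O(\varepsilon^{-2}\log(1/\varepsilon))$ additional runs.

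## 1 Introduction

Most probabilistic temporal logics ask for the probability that a run has some property. One such probability can be estimated from $O(\varepsilon^{-2})$ runs, however long the runs are. EvTL [1] instead constrains the *evolution sequence* of a system, that is, its distributions at times $0,1,2,\dots$. Even the requirement that the expected penalty never exceeds $1/2$ involves a different expectation at every step, and one bad estimate can spoil the verdict.

The algorithm of [1] replaces each distribution by its empirical counterpart, and is proved consistent for each fixed formula. This leaves a question about long horizons.

> *Does a fixed number of runs suffice to check every EvTL formula, whatever its horizon, and if so, what is that number?*

For the algorithm of [1] the answer is no, already on a fair coin. For unrestricted systems it is no for every algorithm. For systems with $n$ states, we show that the answer is yes, and that the number is of order $\sqrt{n\log n}/\varepsilon^2$. With $\varepsilon$ fixed, so few runs may leave almost all of the states unvisited.

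### Uniform periodicity.

The powers of a stochastic matrix are asymptotically periodic. However, the transient can be arbitrarily long, and it can contain many time scales and oscillations that eventually disappear. We show that one period $L$ serves all time scales: along steps of length $L$, the powers travel a total distance polynomial in $n$. Moreover $L$ is the order of a permutation of $n$ points, so $\log L=O(\sqrt{n\log n})$.

### Pooling over time.

Periodicity suggests pooling the samples at times $t,t-L,t-2L,\dots$. The checker knows neither $L$ nor the time scales, and the pooled samples may be strongly dependent. We show that the successive pooled averages of a run form a martingale up to summable errors. A maximal inequality then replaces the union bound over time.

### Summary of contributions.

1. We determine, up to absolute constants, the number of runs needed for systems with $n$ possibly hidden states and a time-independent penalty (Theorem 1).
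2. We prove the uniform periodicity theorem (Theorem 2).
3. We give two estimators that are accurate at all times simultaneously, one optimal and one computationally efficient (Theorem 3).
4. We show that a single safety formula needs as many runs as the whole logic (Theorem 4).

The lemmas are proved in the appendices, and earlier work is discussed in Section 7.

## 2 Background

Logarithms are natural. The letter $C$ and all asymptotic notation refer to absolute constants.

**EvTL.** Let $\mathcal D$ be a compact metric data space and $\rho:\mathcal D\to[0,1]$ a continuous penalty function. For distributions $\mu,\nu$ on $\mathcal D$, let $\mathbf W(\mu,\nu)$ be the infimum of $\mathbb E(\rho(Y')-\rho(Y))^+$ over couplings of $Y\sim\mu$ and $Y'\sim\nu$. On an evolution sequence $(\mathcal S_t)$, the atoms of EvTL have robustness
$$[\![\mathbf{target}(\mu)_p]\!]_t=p-\mathbf W(\mu,\mathcal S_t),\qquad [\![\mathbf{brink}(\mu)_p]\!]_t=\mathbf W(\mathcal S_t,\mu)-p .$$
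The constant $\top$ has robustness $1$ and negation changes the sign. Disjunction and bounded until are evaluated by maxima and minima. In particular, $\Box^{[a,b]}$ takes the minimum over $[t+a,t+b]$. Formulae are evaluated at time $0$, and the *horizon* of a formula is the last step it inspects. We set the discount function of [1] to $1$. Our upper bounds hold for every discount.

Let $F_\mu\in L^2[0,1]$ be the distribution function of $\rho$ under $\mu$. Coupling the penalties monotonically gives $\mathbf W(\mu,\nu)\le\int_0^1|F_\mu-F_\nu|\le\|F_\mu-F_\nu\|$, where $\|\cdot\|$ is the $L^2$ norm. The triangle inequality and induction on formulae, as in [1, Lemma 1], then show that for every $\varphi$ of horizon at most $k$,
$$\big|[\![\varphi]\!]_{\hat{\mathcal S}}-[\![\varphi]\!]_{\mathcal S}\big|\le\max_{t\le k}\|F_{\hat{\mathcal S}_t}-F_{\mathcal S_t}\|. \tag{1}$$

**Stochastic matrices.** For a matrix, $\|A\|$ is the largest $\ell^1$ norm of a row. By Dmitriev and Dynkin [4], every eigenvalue $z$ of an $n\times n$ stochastic matrix, $n\ge3$, satisfies
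$$1-\operatorname{Re}z\ge\sin(\pi/n)\,|1-z|\ge2|1-z|/n. \tag{2}$$
*Landau's function* $g(n)$ is the largest least common multiple of positive integers with sum at most $n$. It satisfies $\log g(n)\sim\sqrt{n\log n}$ [6].

**Analytic inequalities.** We use three classical results.

- *Markov.* On an interval of length $R$, a complex polynomial $f$ of degree at most $d$ satisfies $\sup|f'|\le(2d^2/R)\sup|f|$.
- *Spijker* [13]. If $H$ is a quotient of polynomials of degree at most $d$, without poles on the unit circle, then the mean of $|H'|$ on the circle is at most $d$ times the maximum of $|H|$ there.
- *Hardy.* If $f=\sum c_iz^i$ is analytic on the closed unit disc, then $\sum|c_i|/(i+1)$ is at most $\pi$ times the mean of $|f|$ on the circle.

**Sample means.** Let $U$ be a bounded Hilbert-valued function of a run. Write $\operatorname{dev}U$ for its average over $N$ independent runs, minus $\mathbb EU$. Symmetrisation and the Kahane–Khintchine inequality [7] give, for $q\ge2$,
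$$\mathbb E\|\operatorname{dev}U\|^q\le\big(C\sqrt{q/N}\big)^q\,\mathbb E\|U\|^q. \tag{3}$$

## 3 The model

**Definition 1 (Finite-mode system).** An *$n$-mode system* has modes $X_t\in\{1,\dots,n\}$ and data states $Y_t\in\mathcal D$. The law of $X_0$ is arbitrary. Given $X_0,\dots,X_t$ and $Y_0,\dots,Y_{t-1}$, the law of $(Y_t,X_{t+1})$ depends only on the value of $X_t$, and not on $t$. We write $P$ for the transition matrix of the modes and $\mathcal S_t$ for the law of $Y_t$.

This includes Markov chains on at most $n$ data states, and hidden Markov models with arbitrary sensor noise. It also includes the systems of [1] on continuous data spaces whose kernel is a state-dependent mixture of $n-1$ fixed distributions. The remaining mode emits the initial data state.

A *checker* knows $\mathcal D,\rho,n,k,\varepsilon,\delta$ and receives $N$ independent runs $Y_0,\dots,Y_k$. It is *accurate* if, for every $n$-mode system, with probability at least $1-\delta$ it estimates the robustness of all formulae of horizon at most $k$ within $\varepsilon$. Let $N^*(n,k,\varepsilon,\delta)$ be the least $N$ for which an accurate checker exists for every $\mathcal D$ and $\rho$. Put
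$$h=\min\{\log k,\sqrt{n\log n}\}.$$

**Theorem 1.** *For $n\ge3$, $k\ge1$, $0<\varepsilon\le1/24$ and $0<\delta\le1/4$,*
$$N^*(n,k,\varepsilon,\delta)=\Theta\big(\varepsilon^{-2}(h+\log(1/\delta))\big).$$

These parameter ranges are assumed from now on.

**Example 1.** Let $\mu_0$ be the point mass at a data state of penalty $0$, and put
$$\varphi_k=\Box^{[1,k]}\mathbf{target}(\mu_0)_{1/2},\qquad\text{so that}\qquad[\![\varphi_k]\!]=\tfrac12-\max_{1\le t\le k}\mathbb E\rho(Y_t).$$
Suppose that the penalties are independent fair bits. Then $[\![\varphi_k]\!]=0$. If $k\ge2^N$, then with probability at least $1-1/e$ there is a step at which all $N$ runs have penalty $1$. The empirical evolution sequence then gives robustness $-1/2$. ◁

## 4 Uniform periodicity

Fix $K=2^{13}n^6$. Call $z\in\mathbb C$ *sectorial* if $|1-z|\le K(1-|z|)$. Powers of a sectorial number are sectorial, since $|1-z^b|\le|1-z|\sum_{i<b}|z|^i$.

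**Definition 2 (Quasi-period).** A positive integer $L$ is a *quasi-period* of $P$, or of a system with matrix $P$, if all eigenvalues of $P^L$ are sectorial.

Every multiple of a quasi-period is again one.

**Lemma 1.** *Every $n\times n$ stochastic matrix has a quasi-period $L\le g(n)$.*

Put $d=2n$. Let $\mathsf T$ be the shift $(\mathsf Tw)(i)=w(i+1)$, and let $\Delta=\mathsf T-1$. Denote by $\mathcal W$ the set of sequences $w:\mathbb N\to\mathbb C$ annihilated by some product $\prod_{j=1}^d(\mathsf T-\lambda_j)$ with all $\lambda_j$ sectorial. Set
$$B_0=35Kd^4=O(n^{10}),\qquad B=1000d^3B_0=O(n^{13}).$$

**Lemma 2.** *For bounded $w\in\mathcal W$, both $\sum_i|\Delta w(i)|$ and $\sup_i(i+1)|\Delta w(i)|$ are at most $B_0\|w\|_\infty$.*

A checker sees only a finite prefix of each run, so we also need a version that refers only to the past.

**Lemma 3.** *For $w\in\mathcal W$ and $m\ge1$, we have $|w(m)-w(m-1)|\le(B/m)\max_{i\le m}|w(i)|$.*

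**Theorem 2.** *For every $n\times n$ stochastic matrix $P$ there is $L\le g(n)$ such that*
$$\sum_{i\ge0}\|P^{(i+1)L}-P^{iL}\|\le n^2B_0=O(n^{12}).$$
*The same bound holds for every quasi-period $L$. Consequently $\{P^t:t\ge0\}$ can be covered by $g(n)(1+n^2B_0/\varepsilon)$ balls of radius $\varepsilon$.*

*Proof.* If $L$ is a quasi-period, each entry of $(P^{iL})_i$ belongs to $\mathcal W$ by Cayley–Hamilton. Apply Lemmas 1 and 2 and sum over the $n^2$ entries. For each $r<L$, the sequence $(P^{iL+r})_i$ then has length at most $n^2B_0$, which gives the cover. ∎

The factor $g(n)$ in the cover is necessary: a permutation matrix of order $g(n)$ has that many powers at mutual distance $2$.

## 5 Statistical model checking

Let $Z_t\in L^2[0,1]$ be the function $y\mapsto\mathbf 1[\rho(Y_t)\le y]$, so that $\|Z_t\|\le1$. Put $f(x)=\mathbb E[Z_t\mid X_t=x]$. If $\pi$ is the law of $X_0$, then by (1) our task is to estimate
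$$u(t)=F_{\mathcal S_t}=\mathbb EZ_t=\pi P^tf .$$

### 5.1 Estimation of window averages

Fix $\eta\in(0,1]$. Partition $\mathbb N$ into blocks $I_j=\{a_j,\dots,a_{j+1}-1\}$, where
$$a_0=0,\qquad a_{j+1}=a_j+l_j,\qquad l_j=\lceil\eta(a_j+1)\rceil .$$
A *window of step $D$* is a set $J=r+DI_j$ with $0\le r<D$. Let $u(J)$ be the average of $u$ over $J$. Let $\hat u(J)$ be the average of $Z_t$ over $t\in J$ and over the $N$ runs. It is the distribution function of the pooled penalties.

**Lemma 4.** *Let $D$ be a quasi-period of an $n$-mode system, let $0\le r<D$, and put $V=10B/\eta^2$. For $q\ge2$,*
$$\mathbb E\sup_{j\ge0}\|\hat u(r+DI_j)-u(r+DI_j)\|^q\le V\big(C\sqrt{q/N}\big)^q .$$

Next we bound the bias of a window. Let $I(m)$ be the last block contained in $[0,m]$, say $I(m)=I_j$. We claim that
$$\sum_{a_j<i\le m}1/i\le4\eta.$$
The elements of any block other than its first contribute at most $\eta$ in total. If $m\notin I_j$, then $m\in I_{j+1}$ and $l_{j+1}\ge2$. This forces $1/a_{j+1}\le2\eta$, which proves the claim.

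Now let $w(i)=u(r+Di)$, or let $w(i)=u(r+Di)-u'(r+Di)$ with $u'$ coming from a second $n$-mode system. Suppose that $D$ is a quasi-period of each system involved. The inner product of $w$ with any unit vector belongs to $\mathcal W$. Lemma 3 and the claim give
$$\Big\|w(m)-\frac1{|I(m)|}\sum_{i\in I(m)}w(i)\Big\|\le4\eta B\max_{i\le m}\|w(i)\|. \tag{4}$$

### 5.2 Estimation of evolution sequences

**Theorem 3.** *Consider the $n$-mode systems that have a quasi-period at most a given integer $G$. There are estimators $\hat{\mathcal S}_t$, using only the runs up to time $t$, such that*
$$\Pr\big(\|F_{\hat{\mathcal S}_t}-F_{\mathcal S_t}\|\le\varepsilon\text{ for all }t\in\mathbb N\big)\ge1-\delta,$$
*with either of the following costs:*

*(a) $N=O(\varepsilon^{-2}\log(nG/\delta))$ runs;*

*(b) $N=O(\varepsilon^{-2}\log(nG/(\varepsilon\delta)))$ runs, and $\operatorname{poly}(t,N,G)$ arithmetic operations for $\hat{\mathcal S}_t$.*

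*Proof.* Let $L\le G$ be a quasi-period of the true system, and put $\alpha=\varepsilon/6$. There are at most $G^3$ pairs $(D,r)$ with $D=bL$, $1\le b\le G$ and $0\le r<D$. Apply Lemma 4 to each, with $q=\log(G^3V/\delta)$. If $N\ge Cq/\varepsilon^2$, the moment bound shows that with probability at least $1-\delta$,
$$\|\hat u(J)-u(J)\|\le\alpha\quad\text{for every window }J\text{ of step }bL,\ b\le G. \tag{5}$$
We work on this event. Off it, the output may be arbitrary.

(a) Take $\eta=1/(8B)$. A *candidate* is an $n$-mode system, with distribution functions $u'$, together with a quasi-period $L'\le G$ of it. It *fits at time $t$* if $\|\hat u(J)-u'(J)\|\le2\alpha$ for every window $J\subseteq[0,t]$ of step $bL'$, $b\le G$.

For each $t$ and $L'$, fix a countable family of candidates whose vectors $(u'(0),\dots,u'(t))$ are dense among those of all candidates with that $L'$. Enumerate the union over $L'$, and output the time-$t$ distribution of the first candidate that fits. This rule is measurable. By (5), some candidate fits.

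Let $(u',L')$ be the chosen candidate, put $D=LL'$, and write $t=r+Dm$ with $0\le r<D$. Set $w(i)=u(r+Di)-u'(r+Di)$ and $M=\max_{i\le m}\|w(i)\|$. Both (5) and the fit apply to step $D$. Hence the average of $w$ over each block contained in $[0,m]$ has norm at most $3\alpha$. Applying (4) at every $i\le m$ gives $M\le3\alpha+M/2$, so $M\le\varepsilon$.

(b) Take $\eta=\alpha/(4B)$. For $t=r+Dm$ with $0\le r<D$, put $J(t,D)=r+DI(m)$. Choose the least $D\le G$ such that
$$\|\hat u(J(t,D))-\hat u(J(t,bD))\|\le4\alpha\quad\text{for all }b\le G,$$
and output the empirical distribution of the data states pooled over $J(t,D)$. The test only compares step functions with at most $N(t+1)$ jumps, which gives the operation count.

By (4) and (5), $\|\hat u(J(t,bL))-u(t)\|\le2\alpha$ for all $b\le G$. So $D=L$ passes the test. For any $D$ that passes, the comparison with $b=L$ shows that the error is at most $6\alpha$. ∎

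### 5.3 Estimation of robustness

*Proof of the upper bound in Theorem 1.* If $k>g(n)$, use Lemma 1 and Theorem 3(a) with $G=g(n)$. If $k\le g(n)$, use the empirical evolution sequence. By (3) with $q=2+\log((k+1)/\delta)$ and a union bound, it needs $O(\varepsilon^{-2}\log(k/\delta))$ runs. Since $g(n)\ge n$ and $\log g(n)=O(\sqrt{n\log n})$, both bounds have the required order. Conclude by (1). ∎

Using part (b) instead gives a checker with $O(\varepsilon^{-2}(h+\log(1/(\varepsilon\delta))))$ runs. It computes $\hat{\mathcal S}_0,\dots,\hat{\mathcal S}_k$ in $\operatorname{poly}(n,k,N)$ operations, because pooling is used only when $G<k$.

**Corollary 1.** *Formulae with $m$ fixed penalty functions can be checked on $n$-mode systems with $O(\varepsilon^{-2}(h+\log(m/\delta)))$ runs. For a Markov chain on $n$ data states, $O(\varepsilon^{-2}(n+\log(1/\delta)))$ runs estimate all the $\mathcal S_t$, $t\in\mathbb N$, within total variation $\varepsilon$, with probability at least $1-\delta$.*

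*Proof.* Apply the estimator to each penalty with failure probability $\delta/m$, and evaluate each atom on the estimate for its own penalty. For the second claim, use Theorem 3(a) on the $2^n$ indicator penalties with error $\varepsilon/2$. At each time, output a distribution within $\varepsilon/2$ of all the estimated probabilities. ∎

## 6 The lower bound

**Theorem 4.** *Estimating $[\![\varphi_k]\!]$ within $\varepsilon$ with probability at least $1-\delta$ requires $\Omega(\varepsilon^{-2}(h+\log(1/\delta)))$ runs in the worst case. This holds for fully observed Markov chains on at most $n$ data states with penalties in $\{0,\frac12,1\}$, even if the runs are infinitely long.*

We use disjoint cycles of prime lengths. Each may hide one phase at which its expected penalty is slightly too high. By the Chinese remainder theorem, these phases eventually coincide.

For an odd prime $p$, let $\chi_p$ be the Legendre symbol. For $x\in\mathbb Z_p^M$ put
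$$\Phi_p(x)=\max_{r\in\mathbb Z_p}\frac1M\sum_{j=1}^M\chi_p(x_j+r).$$
Since $\chi_p$ has mean zero, $\Phi_p\ge0$.

**Lemma 5.** *There are absolute constants $c\in(0,1)$ and $p_0$ such that, for every prime $p\ge p_0$ and every $a\in(0,\frac12]$, there are an integer $M$ and distributions $\Lambda_0,\Lambda_1$ on $\mathbb Z_p^M$ satisfying:*

*(i) $\mathbb E_{\Lambda_0}\Phi_p\le a/100$;*

*(ii) $\Lambda_1(\Phi_p<a/2)\le1/100$;*

*(iii) their marginals on any $b$ coordinates are within total variation $\big(\sum_{j>c\log p}\binom bja^{2j}\big)^{1/2}$.*

*Proof of Theorem 4.* Consider first a start state that leads to one of two absorbing states, of penalties $0$ and $1$. Choosing the latter with probability $\frac12\pm2\varepsilon$ gives the standard coin-testing bound $\Omega(\varepsilon^{-2}\log(1/\delta))$. It remains to prove the bound $\Omega(h/\varepsilon^2)$ when $h$ exceeds a large constant.

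Let $y=c_1h$, and let $p_1,\dots,p_m$ be the primes in $(y,2y]$. Chebyshev's estimates give $m=\Theta(y/\log y)$. For a small enough constant $c_1$,
$$\prod_ip_i\le4^{2y}\le k,\qquad 1+\sum_ip_i\le Cy^2/\log y\le n .$$
Put $a=12\varepsilon$ and apply Lemma 5 to each $p_i$, obtaining lengths $M_i$. Under hypothesis $\theta\in\{0,1\}$, draw vectors $x^i\in\mathbb Z_{p_i}^{M_i}$ independently from the respective distributions $\Lambda_\theta$.

These vectors define a chain. Its data states are a start state and the pairs $(i,z)$, $z\in\mathbb Z_{p_i}$, with penalty $(1+\chi_{p_i}(z))/2$. From the start state it chooses $i\le m$ and then $j\le M_i$ uniformly, and moves to $(i,x^i_j)$. Afterwards it moves from $(i,z)$ to $(i,z+1)$. By the Chinese remainder theorem,
$$[\![\varphi_k]\!]=-\frac1{2m}\sum_i\Phi_{p_i}(x^i).$$

Under hypothesis $0$, (i) shows that this exceeds $-a/20$ with probability at least $0.9$. Under hypothesis $1$, (ii) shows that with probability at least $0.9$, at least nine tenths of the summands are at least $a/2$. The robustness is then at most $-9a/40$. The gap $7a/40$ exceeds $2\varepsilon$. An accurate estimate therefore identifies either hypothesis with probability at least $0.65$. So the two laws of the $N$ runs must be at total variation distance at least $0.3$.

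Suppose that $Na^2/m\le c_2\log y$, where $c_2=ce^{-1-4/c}$. Condition on the choices $(i,j)$ of all runs, which are independent of the vectors. The infinite runs are then determined by at most $N_i$ coordinates of each $x^i$, where $N_i\sim\operatorname{Bin}(N,1/m)$. For $j>c\log y$,
$$\mathbb E\binom{N_i}{j}a^{2j}\le\frac{(c_2\log y)^j}{j!}\le(ec_2/c)^j=e^{-4j/c}.$$
These terms sum to at most $2y^{-4}$. By (iii), independence of the vectors and Jensen's inequality, the total variation distance is at most $2m/y^2$. This is below $0.3$ for large $y$, a contradiction. Hence $N>c_2m\log y/a^2=\Omega(h/\varepsilon^2)$. ∎

This completes the proof of Theorem 1.

## 7 Concluding remarks

The consistency theorem of [1] applies to general Markov kernels, including its three-tank model. Theorem 4, with $n$ large, shows that $\log k/\varepsilon^2$ is the optimal order in that generality. Our horizon-free bound requires finitely many modes. It counts runs, each of which is still simulated up to the horizon.

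The closest statistical results that we know come from reinforcement learning. Li, Wang and Yang [9] evaluate all policies of a decision process with $S$ states and $A$ actions from $(SA)^{O(S)}\varepsilon^{-5}\log(1/\delta)$ episodes. With a stopping action, this already gives a horizon-free bound for the expected penalties of a fully observed chain. Zhang, Ji and Du [16] find a near-optimal policy from $\tilde O(S^9A^3/\varepsilon^2)$ episodes. Zhou, Zhang, Fazel and Du [17] obtain horizon-free regret whose leading term is optimal up to logarithms. These works treat control, which we do not. They assume observed states, and the resulting episode bounds are at least linear in $S$. Guarantees for learning the kernel from one trajectory [15] depend on mixing parameters.

Landau's function is familiar from unary automata. Milani and Pighizzini [10] use it to bound the cyclic part of a deterministic automaton simulating a probabilistic one with an isolated cut point. They also show that the initial part admits no bound in terms of $n$. Approximate verification of distribution sequences in [2] likewise uses a transient that depends on the chain. Theorem 2 bounds the distance travelled during the transient, independently of its duration.

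Several of our techniques have precedents. Lemma 2 combines a resolvent estimate of the kind studied for power-bounded matrices [11, 14] with the classical use of Hardy's inequality on rational functions. The choice of step in Theorem 3(b) follows the pairwise comparisons of Goldenshluger and Lepski [5]. Lemma 5 is a moment-matching argument in the tradition of [8], implemented by truncating a likelihood ratio as in pseudo-calibration [3]. A cycle with a hidden phase also underlies a prediction lower bound in [12].

We leave open the best exponent in Theorem 2, and whether an efficient estimator can avoid the term $\log(1/\varepsilon)$.

## A Proof of Lemma 1

Put $\beta=1/(8n^2)$, $T=512n^6$ and $\gamma=1/(8T)$, so that $K=2/\gamma$. Call an eigenvalue $\lambda$ *slow* if $|\lambda|\ge1-\gamma$. All other eigenvalues are sectorial.

For each slow $\lambda$, fix $v_\lambda$ with $Pv_\lambda=\lambda v_\lambda$ and $\max|v_\lambda|=1$. Call a step $x\to y$ *tight* if $|v_\lambda(y)-\lambda v_\lambda(x)|\le\beta$ for every slow $\lambda$.

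We claim that for each slow $\kappa$ there is a simple cycle $\mathcal C_\kappa$ of tight steps on which $|v_\kappa|\ge1/2$. Start the chain at a state where $|v_\kappa|=1$. For every slow $\lambda$, the identity $\mathbb E[v_\lambda(X_{t+1})\mid X_t]=\lambda v_\lambda(X_t)$ gives
$$\sum_{t<T}\mathbb E|v_\lambda(X_{t+1})-\lambda v_\lambda(X_t)|^2=\sum_{t<T}\big(\mathbb E|v_\lambda(X_{t+1})|^2-|\lambda|^2\,\mathbb E|v_\lambda(X_t)|^2\big)\le1+2\gamma T\le2 .$$
So the expected number of non-tight steps among the first $T$ is at most $2n/\beta^2=128n^5$. Split these $T$ steps into $512n^5$ consecutive groups of $n$. Some group, starting at a time $t$, is entirely tight with probability at least $3/4$.

Also $\mathbb E|v_\kappa(X_t)|\ge|\kappa|^t\ge7/8$, so $|v_\kappa(X_t)|\ge3/4$ with probability at least $1/2$. Hence some path of $n$ tight steps starts where $|v_\kappa|\ge3/4$. Along it, $|v_\kappa|\ge3/4-n(\beta+\gamma)\ge1/2$. The path contains a simple cycle, which proves the claim.

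Choose a maximal family of vertex-disjoint cycles among the $\mathcal C_\kappa$, and let $L$ be the least common multiple of their lengths. The lengths sum to at most $n$, so $L\le g(n)$.

For each slow $\kappa$, the cycle $\mathcal C_\kappa$ shares a state $y$ with a chosen cycle, say of length $\ell$. The steps of that cycle are tight, so going round it gives $|1-\kappa^\ell|\,|v_\kappa(y)|\le\ell\beta$. Thus $z=\kappa^\ell$ satisfies $|1-z|\le1/(4n)$. Applying (2) to $P^\ell$,
$$2(1-|z|)\ge1-|z|^2=2(1-\operatorname{Re}z)-|1-z|^2\ge2|1-z|/n .$$
So $z$ is sectorial. Since $\ell$ divides $L$, so is $\kappa^L$. ∎

## B Proof of Lemma 2

Normalise $\|w\|_\infty=1$. Write $W(z)=\sum_iw(i)z^i=p(z)/q(z)$, where $q(z)=\prod_j(1-\lambda_jz)$ and $\deg p<d$.

Fix $\zeta\ne1$ on the unit circle, and put $\sigma=|1-\zeta|/(2Kd)$. For sectorial $\lambda$,
$$|1-\lambda\zeta|\ge\max\{1-|\lambda|,\ |1-\zeta|-K(1-|\lambda|)\}\ge\frac{|1-\zeta|}{K+1}\ge d\sigma .$$
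For $0<s\le\sigma$ it follows that $|q((1-s)\zeta)|\le(1+1/d)^d|q(\zeta)|\le e|q(\zeta)|$. Also $|W((1-s)\zeta)|\le1/s$. Hence the polynomial $s\mapsto s\,p((1-s)\zeta)$ is bounded by $e|q(\zeta)|$ on $[0,\sigma]$. Markov's polynomial inequality at $s=0$ gives $|p(\zeta)|\le2ed^2|q(\zeta)|/\sigma$.

Therefore $H(z)=(1-z)p(z)/q(z)$ is bounded by $4eKd^3$ on the circle, and has no poles in the closed disc. By Spijker's inequality, the mean of $|H'|$ on the circle is at most $4eKd^4$. Now
$$H'(z)=\sum_i(i+1)\Delta w(i)z^i .$$
Each coefficient is bounded by that mean, and Hardy's inequality gives $\sum_i|\Delta w(i)|\le4\pi eKd^4\le B_0$. ∎

## C Proof of Lemma 3

Put $M=\max_{i\le m}|w(i)|$ and $R=\lfloor m/(22dB_0)\rfloor$. If $R<2d^2$, then $m<44d^3B_0$ and the claim is trivial. Assume $R\ge2d^2$.

*Growth after time $m$.* Let $\ell=\lfloor m/d\rfloor\ge m/(2d)$ and $0\le r<\ell$. The sequence $y(i)=w(r+i\ell)$ is annihilated by $\prod_j(\mathsf T-\lambda_j^\ell)$, and $|y(i)|\le M$ for $i<d$.

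Reduce $z^i$ modulo $\prod_j(z-\lambda_j^\ell)$ in Newton's form. The nodes lie in the closed unit disc. Hence the divided difference of order $j$ has modulus at most $\binom ij$, and the coefficients of the $j$th Newton polynomial have $\ell^1$ norm at most $2^j$. So
$$|y(i)|\le M\sum_{j<d}\binom ij2^j\le M(4d)^d\Big(1+\frac1{2d}\Big)^i\le M(4d)^de^{(r+i\ell)/m}.$$
Thus $v(i)=e^{-i/m}w(i)$ satisfies $\|v\|_\infty\le(4d)^dM$. It belongs to $\mathcal W$, because $\theta\lambda$ is sectorial whenever $\lambda$ is sectorial and $0\le\theta\le1$.

*Polynomial approximation before time $m$.* By Lemma 2, the operator $\mathsf T^{\lfloor m/(2d)\rfloor}\Delta$ multiplies the supremum norm of a bounded member of $\mathcal W$ by at most $2dB_0/m$. It also preserves $\mathcal W$. Applying it $d$ times gives
$$|\Delta^dv(i)|\le(8d^2B_0/m)^dM\qquad(i\ge m/2).$$
Let $p$ be the polynomial of degree less than $d$ that agrees with $v$ at $m,m-1,\dots,m-d+1$. Summing differences $d$ times shows that, at the integers of $[m-R,m]$,
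$$|v-p|\le\binom Rd(8d^2B_0/m)^dM\le(8edB_0R/m)^dM\le M .$$
Hence $|p|\le2M$ at those integers.

Let $A$ be the maximum of $|p|$ on the real interval $[m-R,m]$. Markov's polynomial inequality gives $|p'|\le2d^2A/R\le A$ there. So $A\le2M+A/2$, that is, $A\le4M$. It follows that $|v(m)-v(m-1)|\le8d^2M/R$. Finally, since $R\ge m/(44dB_0)$,
$$|w(m)-w(m-1)|\le e\Big(\frac{8d^2}R+\frac1m\Big)M\le\frac{BM}m .\qquad∎$$

## D Proof of Lemma 4

Reindex time, writing $X_i,Z_i$ for $X_{r+Di},Z_{r+Di}$, and put $Q=P^D$. Let $\mathcal F_i$ be generated by $X_0,\dots,X_i$ and $Z_0,\dots,Z_{i-1}$. Then $\mathbb E[Z_{i+v}\mid\mathcal F_i]=(Q^vf)(X_i)$. For one run, define
$$R_j=\frac1{l_j}\sum_{i\in I_j}Z_i,\qquad\tilde R_j=\mathbb E[R_j\mid\mathcal F_{a_j}].$$
We must bound $\sup_j\|\operatorname{dev}R_j\|$.

*A summable sequence.* Put
$$\Pi_j=Q^{a_{j+2}},\qquad\psi_j(v)=\|Q^v-\Pi_j\|,\qquad\theta_j=\frac1{l_j}\Big(1+\sum_{v<a_{j+2}}\psi_j(v)\Big).$$
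With $\nu_v=\|Q^{v+1}-Q^v\|$, the triangle inequality gives
$$\sum_{v<a_{j+2}}\psi_j(v)\le\sum_{v<a_{j+2}}(v+1)\nu_v.$$
The ratio $(a_{j+1}+1)/(a_j+1)$ lies in $[1+\eta,2]$. Hence $v<a_{j+2}$ implies $a_j+1\ge(v+1)/4$, and
$$\sum_{j:\,a_j+1\ge x}\frac1{l_j}\le\frac2{\eta^2x}.$$
Theorem 2 gives $\sum_v\nu_v\le B$. Exchanging the sums, we obtain $\sum_j\theta_j\le(2+8B)/\eta^2\le V$.

*The drift.* Since $l_{j+1}\ge l_j$, both $\mathbb E[R_j\mid\mathcal F_{a_j}]$ and $\mathbb E[R_{j+1}\mid\mathcal F_{a_j}]$ are within $\theta_j$ of $(\Pi_jf)(X_{a_j})$. Thus
$$A_j=\mathbb E[\tilde R_{j+1}-\tilde R_j\mid\mathcal F_{a_j}]\quad\text{satisfies}\quad\|A_j\|\le2\theta_j. \tag{6}$$

*The noise.* Let $\pi'$ be the law of the reindexed $X_0$. For matrices $A,A'$, define
$$\Gamma(A,A')=\sum_x(\pi'A)(x)\,\mathbb E\big[\langle Z_0,(A'f)(X_1)\rangle\mid X_0=x\big].$$
This form is bilinear, and $|\Gamma(A,A')|\le\|A\|\|A'\|$. For $i<i'$ we have $\mathbb E\langle Z_i,Z_{i'}\rangle=\Gamma(Q^i,Q^{i'-i-1})$. This is within $\psi_j(i)+\psi_j(i'-i-1)$ of $\Gamma(\Pi_j,\Pi_j)$.

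Average over pairs of indices. Then $\mathbb E\|R_j\|^2$ is within $4\theta_j$ of $\Gamma(\Pi_j,\Pi_j)$, where the diagonal contributes at most $2/l_j$. Likewise $\mathbb E\langle R_j,R_{j+1}\rangle$ is within $2\theta_j$ of it. Since $R_j$ is $\mathcal F_{a_{j+1}}$-measurable,
$$\mathbb E\|R_j\|^2\le\mathbb E\langle R_j,\tilde R_{j+1}\rangle+6\theta_j\le\tfrac12\mathbb E\|R_j\|^2+\tfrac12\mathbb E\|\tilde R_{j+1}\|^2+6\theta_j .$$
So $\mathbb E\|R_j\|^2\le\mathbb E\|\tilde R_{j+1}\|^2+12\theta_j$, and telescoping gives
$$\sum_j\mathbb E\|R_j-\tilde R_j\|^2=\sum_j\big(\mathbb E\|R_j\|^2-\mathbb E\|\tilde R_j\|^2\big)\le1+12V .$$
As $\|R_j-\tilde R_j\|\le2$, summing (3) over $j$ yields
$$\mathbb E\sup_j\|\operatorname{dev}(R_j-\tilde R_j)\|^q\le V\big(C\sqrt{q/N}\big)^q. \tag{7}$$

*The martingale.* Split the indices $j$ greedily into intervals, closing an interval as soon as its $\theta_j$ sum to more than $1$. There are at most $V+1$ intervals. On one that starts at $j_0$, write
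$$\tilde R_j=M_j+\sum_{j_0\le i<j}A_i .$$
By (6), $M_j$ is a martingale of norm at most $3$. Hence $\operatorname{dev}M_j$ is a martingale for the joint filtration of the $N$ runs. Doob's inequality and (3) bound the $L^q$ norm of $\sup_j\|\operatorname{dev}M_j\|$ by $C\sqrt{q/N}$, also when the interval is infinite.

By Minkowski's inequality, (3) and (6), the same bound holds for $\sup_j\sum_{j_0\le i<j}\|\operatorname{dev}A_i\|$. Summing $q$th powers over the intervals gives
$$\mathbb E\sup_j\|\operatorname{dev}\tilde R_j\|^q\le V\big(C\sqrt{q/N}\big)^q.$$
Together with (7), this proves the lemma. ∎

## E Proof of Lemma 5

Put $C_1=160000$, $M=\lceil C_1a^{-2}\log p\rceil$, $c=1/(4\log(8C_1))$ and $s=c\log p$. Norms, densities and unmarked expectations refer to the uniform distribution on $\mathbb Z_p^M$.

Hoeffding's inequality gives $\Pr(\Phi_p>y)\le pe^{-My^2/2}$. Integrating,
$$\|\Phi_p\|_2^2\le2(1+\log p)/M\le(a/200)^2. \tag{8}$$

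For $S\subseteq\{1,\dots,M\}$, let $H_S(x)=\frac1p\sum_r\prod_{j\in S}\chi_p(x_j+r)$. This function has mean zero in each coordinate of $S$, so the $H_S$ are orthogonal. The identity $\sum_z\chi_p(z+r)\chi_p(z+r')=-1$ for $r\ne r'$ gives $\|H_S\|_2^2\le2/p$ when $S\ne\emptyset$.

Consider the probability density
$$\xi=\frac1p\sum_r\prod_{j=1}^M\big(1+a\chi_p(x_j+r)\big)=\sum_Sa^{|S|}H_S$$
and its truncation $\xi_0=\sum_{|S|\le s}a^{|S|}H_S$, which has mean $1$. Since $Ma^2\le2C_1\log p$,
$$\|\xi_0-1\|_2^2\le\frac2p\sum_{j\le s}\frac{(Ma^2)^j}{j!}\le\frac2p(8C_1)^se^{Ma^2/(8C_1)}\le2p^{-1/2}.$$
Let $\xi_0^\pm$ be the positive and negative parts of $\xi_0$, and put $\kappa=\mathbb E\xi_0^-\le\|\xi_0-1\|_2$. For $p$ above an absolute constant, $\kappa\le1/200$ and $\|\xi_0\|_2\le2$. Define $\Lambda_0$ and $\Lambda_1$ by the probability densities
$$\frac{\xi_0^+}{1+\kappa}\qquad\text{and}\qquad\frac{\xi+\xi_0^-}{1+\kappa}.$$

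Claim (i) follows from (8) and Cauchy–Schwarz.

For (ii), sample from $\xi$ by first choosing $r$. Given $r$, the variables $\chi_p(x_j+r)$ are independent, with mean $a(1-1/p)\ge3a/4$ and variance at most $1$. Chebyshev's inequality gives $\Lambda_1(\Phi_p<a/2)\le16/(Ma^2)+\kappa\le1/100$.

For (iii), the two densities differ by $(\xi-\xi_0)/(1+\kappa)$. Integrating out the coordinates outside a set $A$ of size $b$ leaves
$$\frac1{1+\kappa}\sum_{S\subseteq A,\ |S|>s}a^{|S|}H_S.$$
By orthogonality, its $L^2$ norm, and hence its $L^1$ norm, is at most $\big(\sum_{j>s}\binom bja^{2j}\big)^{1/2}$. ∎
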